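# Nonparametric Simultaneous Confidence Bands: The Horizon of a Random Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask on which part of $\mathbb R^m$ a simultaneous confidence band for a band-limited regression function is informative. For $n$ noise-free outputs at i.i.d. inputs, the answer is the same for every input density: it is the polar body of the spectrum, dilated by $(m!\,n)^{1/m}$. We find the exact exponential rate at which the minimum-norm band shrinks inside this horizon, and its limit shape outside. We then allow noise, which contracts the horizon by an explicit factor. The assumption that the squared regression function is dominated by the input density already gives a band without any data. For densities with regular tails, we show that beyond the horizon no valid method improves on that band in the worst case, even by a constant factor, except on a negligible fraction of the volume. This yields the minimax uniform width, with its exact constant, for power-law inputs.

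**Keywords:** simultaneous confidence bands, Paley-Wiener spaces, extrapolation, limit shapes, minimax constants

**AMS subject classification:** 46E22, 62G15, 41A63

## 1 Introduction

Horváth and Csáji [1], extending [2], build confidence bands that hold on the whole of $\mathbb R^m$, although most of the sample stays in a bounded set. Their key assumption is $f_*^2\le\rho h_*$, where $f_*$ is the regression function and $h_*$ is the known input density. This assumption is itself a confidence band, namely $\pm\sqrt{\rho h_*}$. Our question is: *where does the sample add anything to it?*

We observe $y_k=f_*(x_k)+\sigma_n\varepsilon_k$ for $k=1,\dots,n$. A *band* assigns an interval $I_n(x)$, of length $|I_n(x)|$, to each $x\in\mathbb R^m$, jointly measurably in $x$ and the sample. It *covers* $f_*$ if $f_*(x)\in I_n(x)$ for almost every $x$.

**Definition 1.** *Let $\Omega=-\Omega\subset\mathbb R^m$ be a convex body. The Paley-Wiener space $\mathcal H$ consists of the real, continuous $f\in\mathcal L^2(\mathbb R^m)$ whose spectrum (the support of the Fourier transform) lies in $\Omega$. We write*
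$$|t|_\circ\doteq\max_{\xi\in\Omega}t\cdot\xi,\qquad \Omega^\circ\doteq\{t:|t|_\circ\le1\},\qquad d=d_n\doteq(m!\,n)^{1/m}.$$

The case of [1] is $\Omega=[-\eta,\eta]^m$. Let $\mu$ be the uniform probability measure on $\Omega$, and let $\|\cdot\|$ be the norm of the complex space $\mathcal L^2(\mu)$. Put $e_x(\xi)\doteq e^{ix\cdot\xi}$ and $k_0\doteq\operatorname{vol}\Omega/(2\pi)^m$. By Plancherel's theorem, the elements of the complexification of $\mathcal H$ are the functions
$$f(x)=\sqrt{k_0}\int e_x\,u\,\mathrm d\mu,\qquad \|u\|=\|f\|_2. \tag{1}$$
Hence, if $P_W$ is the orthogonal projection onto a subspace $W\subset\mathcal L^2(\mu)$ with a finite orthonormal basis $\{u_j\}$, then for every measurable $S\subseteq\Omega$,
$$\int_{\mathbb R^m}\|P_W(1_Se_x)\|^2\,\mathrm dx=\frac1{k_0}\sum_j\|1_Su_j\|^2. \tag{2}$$

We use the following assumptions.

**A1.** *The inputs $x_1,x_2,\dots$ are i.i.d. with a density $h_*$.*

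**A2.** *The $\varepsilon_k$ are i.i.d., independent of the inputs, with mean $0$ and variance $1$. The level $\sigma_n\ge0$ is known, and $\ln(1/\sigma_n)/(d_n\ln d_n)$ has a limit in $[0,\infty]$. We denote by $s$ the minimum of this limit and $1$.*

**A3.** *We have $f_*\in\mathcal F\doteq\{f\in\mathcal H:|f|\le b\}$, where $b\doteq\sqrt{\rho h_*}$ is known and $\rho>0$.*

**A4.** *The density $h_*$ is positive and continuous, and $h_*(x+z)/h_*(x)\to1$ as $|x|\to\infty$, for each $z$. There are $C$ and $\gamma\in(0,1)$ with $h_*(x+z)\le Ce^{|z|^\gamma}h_*(x)$ for all $x,z$.*

Noise-free outputs have $s=1$, and a fixed noise level has $s=0$. Assumption A4 is used only in Section 3, and it admits Student and stretched exponential densities. Exponential tails force $\mathcal F=\{0\}$, since an analytic Fourier transform with compact support vanishes.

One might expect the informative region to be the set where $nh_*$ exceeds the Nyquist density $k_0$. We prove that it is $s\,d_n\Omega^\circ$, which does not involve $h_*$.

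The bands of [1] were refined in [3]. They were proved uniformly consistent in [4], where convergence rates are left open. For equispaced samples on the line, Landau [5] obtained exponentially accurate extrapolation over intervals growing linearly in $n$, and [6] gives the sharp error next to the samples. For noisy data on the line, the extrapolation range in [7] has order $\ln(1/\sigma)/\ln\ln(1/\sigma)$, which agrees with $s\,d_n$ for $0<s<1$. Our results hold in every dimension and for random inputs, and our lower bound applies to all bands.

Several ideas are borrowed. Kernel spaces at clustered points are known to resemble polynomial spaces in the flat limit [8]; here the kernel is fixed and the degree grows. The bodies $B_\xi$ below come from [9, 10], and they were identified as the local spectra of polynomial spaces in [11]. Lemma 4 is an averaged relative of that result, which we prove directly. Counting dimensions by traces goes back to Landau [12], and Gaussian priors were used for lower bounds on randomized recovery in [13].

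## 2 Noise-Free Outputs

Let $V_n\doteq\operatorname{span}\{e_{x_1},\dots,e_{x_n}\}$ and $w_n(x)\doteq\operatorname{dist}(e_x,V_n)\in[0,1]$. When it is nonempty, the noise-free band of [1] has endpoints
$$\bar f(x)\pm w_n(x)\sqrt{k_0(\kappa-\|\bar f\|_2^2)}, \tag{3}$$
where $\bar f$ is the minimum-norm interpolant and $\kappa$ is the norm bound [4, Section IV-B]. As $w_n(x)\to1$ for $|x|\to\infty$, the function $w_n$ is the width of the band relative to its largest width.

Let $\Pi_r$ be the space of complex polynomials of total degree at most $r$, so that $\dim\Pi_{\theta d}\sim\theta^mn$. Let $[p]$ be the Euclidean norm of the coefficient vector of $p$. Constants $C$ may change from line to line and depend on fixed parameters, but not on $n$.

The Remez inequality of [14] states that
$$\sup_B|p|\le(4m\operatorname{vol}B/\operatorname{vol}E)^r\sup_E|p|$$
for a convex body $B$, a measurable $E\subseteq B$ and $p\in\Pi_r$. (For complex $p$, rotate and take the real part.) If $B\supseteq[-1,1]^m$, then also $[p]\le(1+\sqrt2)^{mr}\sup_B|p|$, by Bernstein's growth estimate in each variable and Parseval's identity on the torus. So for every bounded $B$, all $r\ge1$, $a>0$ and $p\in\Pi_r$,
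$$\operatorname{vol}\{x\in B:|p(x)|<a^r[p]\}\le C_B\,a. \tag{4}$$
Taking $B=\Omega$ and $C_Ba<\operatorname{vol}\Omega/2$, we obtain
$$[p]\le C^r\|p\|,\qquad [p][q]\le C^r[pq]\qquad(p,q\in\Pi_r). \tag{5}$$

The first step shows that an arbitrarily small oversampling lets random points control polynomials, with a loss that is only exponential in the degree.

**Lemma 1.** *Assume A1 and let $\theta\in(0,1)$. There are $R,C$ such that, almost surely, for all large $n$,*
$$[p]\le C^d\max\{|p(x_k)|:k\le n,\ |x_k|\le R\}\qquad\text{for all }p\in\Pi_{\theta d}.$$

*Proof.* Fix $\theta'\in(\theta,1)$ and $\delta>0$ with $1-2\delta>\theta'^m$. Choose $R$ with $\mathbb P(|x_1|>R)\le\delta$. By (4) and absolute continuity, there is $a>0$ such that
$$\mathbb P\big(|x_1|\le R,\ |p(x_1)|<a^d\big)\le\delta$$
for all $n$ and all $p\in\Pi_d$ with $[p]=1$.

Let $N\doteq\dim\Pi_{\theta'd}$, and let $v(x)\in\mathbb R^N$ list the monomials of degree at most $\theta'd$. Scan $x_1,\dots,x_n$. Accept $x_k$ if $|x_k|\le R$ and $v(x_k)$ has distance at least $a^d$ from the span of the previously accepted vectors.

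As long as fewer than $N$ points are accepted, this span has a unit normal, so the distance is at least $|p(x_k)|$ for a polynomial with $[p]=1$ determined by the past. Each step therefore succeeds with conditional probability at least $1-2\delta$. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely $N$ points are accepted for all large $n$. The square matrix $M$ with the accepted vectors as rows has $|\det M|\ge a^{dN}$ and operator norm at most $C^d$.

Let $p\in\Pi_{\theta d}$ with $[p]=1$, and let $\beta$ be the maximum of $|p|$ over the accepted points. Identify polynomials with their coefficient vectors. For every $q\in\Pi_{(\theta'-\theta)d}$, (5) gives
$$|M(pq)|\le\beta\,|Mq|\le\beta\,C^d[pq].$$
Thus at least $N'\doteq\dim\Pi_{(\theta'-\theta)d}$ singular values of $M$ are at most $\beta C^d$, and so $a^{dN}\le\beta^{N'}C^{dN}$. Since $N/N'$ is bounded, $\beta\ge C^{-d}$. □

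Call an input sequence *regular* if the conclusion of Lemma 1 holds for every $\theta\in(0,1)$, and $\#\{k\le n:|x_k|>\ln n\}=o(n)$. This notion does not depend on $\Omega$. Under A1 the inputs are almost surely regular, by Lemma 1 for rational $\theta$ and the law of large numbers.

**Lemma 2.** *Let the inputs be regular and $\theta\in(0,1)$. For large $n$ there is a linear map $c:\Pi_{\theta d}\to\mathbb C^n$ such that $Lp\doteq\sum_kc_k(p)e_{x_k}$ satisfies*
$$\|p-Lp\|\le d^{-(1-\theta)d/3}\|p\|,\qquad |c(p)|\le C^dd^{\theta d}\|p\|.$$

*Proof.* Put $\theta'\doteq(1+\theta)/2$, and take $R$ from Lemma 1 for $\theta'$. In multi-index notation, define
$$\ell_p(q)\doteq\sum_\nu(-i)^{|\nu|}\nu!\,p_\nu q_\nu,\qquad q\in\Pi_{\theta'd}.$$
By (5) and Lemma 1,
$$|\ell_p(q)|\le d^{\theta d}[p][q]\le C^dd^{\theta d}\|p\|\Big(\sum_{k\le n,\,|x_k|\le R}|q(x_k)|^2\Big)^{1/2}.$$
Hence $\ell_p(q)=\sum_kc_kq(x_k)$ for all such $q$, with a vector $c$ supported on $\{k:|x_k|\le R\}$. The shortest such vector is linear in $p$ and obeys the claimed bound.

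Now take $q(x)=\sum_{|\nu|\le\theta'd}(i\xi)^\nu x^\nu/\nu!$ with $\xi\in\Omega$. Then $\ell_p(q)=p(\xi)$, and $|q(x)-e_x(\xi)|\le(C/d)^{\theta'd}$ for $|x|\le R$. Therefore $|p-Lp|\le\sqrt n\,C^dd^{-(1-\theta)d/2}\|p\|$ on $\Omega$. □

The rate inside the horizon is described by the positive, decreasing function
$$\Lambda(r)\doteq\operatorname{arcosh}(1/r)-\sqrt{1-r^2},\qquad 0<r<1.$$

**Lemma 3.** *Let the inputs be regular and $0<r<\theta<1$. For large $n$ and every $x$ with $|x|_\circ\le rd$, there is $c\in\mathbb C^n$ such that*
$$\Big\|e_x-\sum_kc_ke_{x_k}\Big\|\le Ce^{-\theta\Lambda(r/\theta)d},\qquad |c|\le C^dd^{\theta d}.$$

*Proof.* For $\xi\in\Omega$ write $x\cdot\xi=rd\cos\phi$. Shifting the contour shows that the $l$th Fourier coefficient of $e^{ird\cos\phi}$ has modulus at most $e^{rd\sinh\lambda-|l|\lambda}$, for any $\lambda>0$. Choose $\cosh\lambda=\theta/r$ and keep the terms with $|l|\le\theta d$. Their sum is a polynomial in $\cos\phi$. This gives $p\in\Pi_{\theta d}$ with $|e_x-p|\le Ce^{-\theta\Lambda(r/\theta)d}$ on $\Omega$. Apply Lemma 2 to $p$. □

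To describe the band outside the horizon, define for $\xi\in\operatorname{int}\Omega$ and $t\in\mathbb R^m$
$$B_\xi\doteq\operatorname{conv}\Big\{\frac{v}{\sqrt{1-(v\cdot\xi)^2}}:v\in\Omega^\circ\Big\},\qquad A_t\doteq\{\xi\in\operatorname{int}\Omega:t\in\operatorname{int}B_\xi\}.$$
We will see that $A_t$ is the set of frequencies that the sample determines near $d_nt$. We have $B_\xi\supseteq\Omega^\circ$, and $B_\xi\subseteq(1-\delta^2)^{-1/2}\Omega^\circ$ for $\xi\in\delta\Omega$ and $\delta\in(0,1)$. Thus
$$\mu(A_t)=1\ \text{ if }|t|_\circ<1,\qquad A_t\cap\delta\Omega=\emptyset\ \text{ if }|t|_\circ\sqrt{1-\delta^2}\ge1. \tag{6}$$

By a theorem of Bedford and Taylor [9], the equilibrium measure of $\Omega$, whose total mass is $(2\pi)^m$, has density $m!\operatorname{vol}B_\xi$; see [10, Theorem 1.1 and (3.7)]. By Fubini's theorem,
$$\int_{\mathbb R^m}\mu(A_t)\,\mathrm dt=\frac1{m!\,k_0}. \tag{7}$$
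For the cube, this identity is elementary (Section 4).

**Lemma 4.** *Let $D=D_n\to\infty$. Let $P_n$ be the orthogonal projections onto subspaces $W_n\subset\mathcal L^2(\mu)$ with $\dim W_n\le(1+o(1))D^m/m!$. Suppose that for every $\theta\in(0,1)$,*
$$\sup\{\|p-P_np\|:p\in\Pi_{\theta D},\ \|p\|\le1\}\to0.$$
*Then, for every measurable $S\subseteq\Omega$,*
$$\int_{\mathbb R^m}\Big|\,\|P_n(1_Se_{Dt})\|^2-\mu(S\cap A_t)\Big|\,\mathrm dt\to0.$$

*Proof.* Fix $t$ and $\xi_0\in A_t$. There is a finite decomposition
$$t=\sum_j\frac{\lambda_jv_j}{\sqrt{1-u_j^2}},\qquad v_j\in\Omega^\circ,\quad u_j\doteq v_j\cdot\xi_0,\quad\lambda_j\ge0,\quad\sum_j\lambda_j<1.$$
Pick $\lambda_j'>\lambda_j$ with $\theta\doteq\sum_j\lambda_j'<1$. By cutting off the derivative, choose smooth real functions $g_j$ on $[-1,1]$ such that $g_j(u)=\lambda_ju/\sqrt{1-u_j^2}$ near $u_j$, and $\max_u|g_j'(u)|\sqrt{1-u^2}<\lambda_j'$.

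For $|l|>\lambda_j'D$, the phase $\phi-(D/l)g_j(\cos\phi)$ has its first derivative bounded away from zero and its higher derivatives bounded, uniformly in $l$ and $D$. Two integrations by parts show that the $l$th Fourier coefficient of $e^{iDg_j(\cos\phi)}$ is $O(l^{-2})$. So $e^{iDg_j}$ is uniformly within $O(1/D)$ of a polynomial of degree at most $\lambda_j'D$.

Substitute $u=v_j\cdot\xi$ and multiply over $j$. For large $D$ we get $p_D\in\Pi_{\theta D}$ with $|p_D|\le2$ on $\Omega$, and $p_D-e_{Dt}\to0$ uniformly on a neighborhood $U$ of $\xi_0$.

If $\varphi\in\mathcal L^2(\mu)$ vanishes outside $U$ and $q$ is a fixed polynomial, then $\|\varphi e_{Dt}-qp_D\|\le2\|\varphi-q\|+o(1)$. Polynomials are dense, so the hypothesis gives
$$\|\varphi e_{Dt}-P_n(\varphi e_{Dt})\|\to0.$$
The functions $\varphi$ with this property form a closed subspace. Countably many sets $U$ cover $A_t$, so this subspace contains $\varphi=1_{S\cap A_t}$. For this $\varphi$,
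$$\|P_n(1_Se_{Dt})\|\,\|\varphi\|\ge|\langle1_Se_{Dt},P_n(\varphi e_{Dt})\rangle|\to\|\varphi\|^2.$$

Put $\Delta_{n,S}(t)\doteq\|P_n(1_Se_{Dt})\|^2-\mu(S\cap A_t)$. We have shown that its negative part tends to zero pointwise. By (7) and dominated convergence, it does so in $\mathcal L^1$. The same holds for $\Omega\setminus S$. On the other hand, (2) and (7) give
$$\int(\Delta_{n,S}+\Delta_{n,\Omega\setminus S})\,\mathrm dt=\frac{\dim W_n}{k_0D^m}-\frac1{m!\,k_0}\le o(1).$$
Hence the positive parts tend to zero in $\mathcal L^1$ as well. □

We can now determine the shape of the band.

**Theorem 1.** *Under A1, the following hold almost surely.*

*(i) With $\Phi(t)\doteq1-\mu(A_t)$,*
$$\int_{\mathbb R^m}|w_n^2(d_nt)-\Phi(t)|\,\mathrm dt\to0.$$
*Here $\Phi(t)=0$ for $|t|_\circ<1$, and $\Phi(t)\ge(1-|t|_\circ^{-2})^{m/2}>0$ for $|t|_\circ>1$.*

*(ii) The functions $d_n^{-1}\ln w_n(d_nt)$ converge in measure on $\Omega^\circ$ to $-\Lambda(|t|_\circ)$. Moreover, for every $r\in(0,1)$,*
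$$\sup_{|x|_\circ\le rd_n}w_n(x)=\exp\{-(\Lambda(r)+o(1))\,d_n\}.$$

*Proof.* Fix a regular input sequence. By Lemma 2, Lemma 4 applies with $W_n=V_n$, $D=d$ and $S=\Omega$. Together with (6), this proves (i). The upper bounds in (ii) follow from Lemma 3 as $\theta\to1$.

For the lower bounds, fix $\delta,\theta\in(0,1)$ and $\xi_0\in\Omega$. Let $l\doteq\lceil d\rceil$ and $\chi(x)\doteq J_l((1-\delta)\xi_0\cdot x)$, where $J_l$ is the Bessel function. Then $|\chi|\le1$, the spectrum of $\chi$ lies in $(1-\delta)\Omega$, and $\chi$ vanishes to order $l$ at the origin.

Let $\mathcal H_\delta$ be the complex Paley-Wiener space of $\delta\Omega$. For $g\in\mathcal H_\delta$, the product $\chi g$ has a representation (1) by some $u_g$ with $\|u_g\|\le\|g\|_2$. Differentiating (1) at the origin gives $\int pu_g\,\mathrm d\mu=0$ for all $p\in\Pi_{\theta d}$.

The map of Lemma 2 satisfies $\|Lp\|\ge\|p\|/2$ for large $n$. So the orthogonal complement $V'$ of its range in $V_n$ has dimension at most $(1-\theta^m+o(1))n$. Consider
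$$\mathcal G\doteq\Big\{g\in\mathcal H_\delta:\int vu_g\,\mathrm d\mu=0\text{ for all }v\in V'\Big\}.$$
Its codimension is at most $\dim V'$. The diagonal of its reproducing kernel is $\delta^mk_0-\sum_j|g_j(x)|^2$, where $\{g_j\}$ is an orthonormal basis of its orthogonal complement. Hence, for every $x$ outside a set of volume at most $2\dim V'/(\delta^mk_0)$, there is $g\in\mathcal G$ with $\|g\|_2=1$ and $|g(x)|^2\ge\delta^mk_0/2$.

For such an $x$, decompose $e_x=Lp+v+z$ orthogonally, with $v\in V'$ and $z\perp V_n$. Then $\|p\|\le2$, $\|z\|=w_n(x)$, and
$$\sqrt{\delta^m/2}\;|\chi(x)|\le\Big|\int e_xu_g\,\mathrm d\mu\Big|=\Big|\int(Lp-p+z)u_g\,\mathrm d\mu\Big|\le2d^{-(1-\theta)d/3}+w_n(x).$$

Debye's formula [15, Chapter VIII] gives $l^{-1}\ln J_l(lr)\to-\Lambda(r)$, locally uniformly in $r\in(0,1)$. In the variable $t=x/d_n$, the exceptional set has volume at most $2(1-\theta^m+o(1))/(m!\,\delta^mk_0)$, and $\theta$ can be arbitrarily close to $1$. So for each $\zeta>0$, the set of $t\in\Omega^\circ$ with
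$$\xi_0\cdot t\ge\zeta\quad\text{and}\quad d_n^{-1}\ln w_n(d_nt)<-\Lambda((1-\delta)\xi_0\cdot t)-\zeta$$
has volume tending to zero.

Finally, let $\delta$ be small and let $\xi_0$ run through a fine finite net of $\Omega$. Then $\max_{\xi_0}(1-\delta)\xi_0\cdot t$ is uniformly close to $|t|_\circ$ on $\Omega^\circ$. This proves the convergence in measure, which implies the lower bound for the supremum. □

## 3 Noisy Outputs

Theorem 1 concerns one construction. We now compare all bands, for any noise level allowed by A2, including $\sigma_n=0$.

For the upper bound we use the noisy construction of [1], with a ball as the ellipsoid and $\rho$ as the norm bound, and we clip the result:
$$\mathcal C_n\doteq\Big\{f\in\mathcal H:\|f\|_2^2\le\rho,\ \sum_{k=1}^n(y_k-f(x_k))^2\le n\sigma_n^2/\alpha\Big\},$$
$$I_n^*(x)\doteq\{f(x):f\in\mathcal C_n\}\cap[-b(x),b(x)].$$
Here $\alpha\in(0,1)$. By A3 and Markov's inequality, $I_n^*$ covers $f_*$ with probability at least $1-\alpha$, for every $n$.

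For the lower bound, comparing finitely many hypotheses is not enough, since one noise-free output almost surely distinguishes them. We use a random function whose peaks nearly reach $\pm b$.

**Lemma 5.** *Assume A4 and let $\delta\in(0,1)$. There is a bounded, positive, continuous function $\psi$ with*
$$\psi(x)\sim\frac{(1-\delta)\,b(x)}{\sqrt{2m\ln|x|}}\qquad(|x|\to\infty)$$
*and the following property. If $G$ is a centered stationary Gaussian field with variance $1+\delta$ and spectral measure supported in $(1-\delta)\Omega$, then $\mathbb P(\psi G\in\mathcal F)>0$.*

*Proof.* Let $\psi_0(x)\doteq(1-\delta)b(x)/\sqrt{2m\ln(2+|x|)}$, which lies in $\mathcal L^2$. By A4, the ratio $\psi_0(x+z)/\psi_0(x)$ is at most $Ce^{|z|^\gamma}$, and it tends to $1$ as $|x|\to\infty$.

Take a probability density $\varphi$ with spectrum in $\delta\Omega$ and $\int\varphi(z)e^{|z|^\gamma}\mathrm dz<\infty$. An example is the normalized squared modulus of the Fourier transform of a Gevrey bump with small support and order in $(1,1/\gamma)$. Then $\psi\doteq\psi_0*\varphi$ is bounded, positive and continuous, with spectrum in $\delta\Omega$. By dominated convergence, $\psi\sim\psi_0$.

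The field $G$ has smooth paths. The Borell-TIS inequality on unit cubes and the Borel-Cantelli lemma give, almost surely,
$$\limsup_{|x|\to\infty}\frac{|G(x)|}{\sqrt{2m\ln|x|}}\le\sqrt{1+\delta}.$$
As $(1-\delta)\sqrt{1+\delta}<1$, the event that $|\psi G|\le b$ on $\{|x|\ge R\}$ has positive probability for some $R$. So does the event that $|\psi G|\le b$ on $\{|x|\le R\}$, because a centered Gaussian measure on a separable Banach space charges every ball about zero.

The Gaussian correlation inequality [16] says that symmetric convex events are nonnegatively correlated. It applies here by passing to the limit from finitely many points. Hence $|\psi G|\le b$ everywhere with positive probability. On this event $\psi G\in\mathcal L^2$, and its spectrum lies in $\delta\Omega+(1-\delta)\Omega=\Omega$. □

The next theorem shows that the best achievable width, relative to the width $2b$ available without data, jumps from $0$ to $1$ at the boundary of $s\,d_n\Omega^\circ$.

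**Theorem 2.** *Assume A1–A4.*

*(i) Let $0<r<s$. For almost every input sequence, uniformly in the outputs,*
$$\sup_{|x|_\circ\le rd_n}\frac{|I_n^*(x)|}{2b(x)}\le\exp\{-(s\Lambda(r/s)+o(1))\,d_n\}.$$

*(ii) Let the noise be Gaussian or absent, let $\zeta\in(0,1)$, and let $(I_n)$ be any sequence of bands. Put*
$$T_n\doteq\{x:(s+\zeta)d_n\le|x|_\circ\le d_n/\zeta\},\qquad E_n\doteq\{x\in T_n:|I_n(x)|\le(1-\zeta)\,2b(x)\}.$$
*There is an $f_*\in\mathcal F$, not depending on $n$, such that almost surely, for all large $n$, either $I_n$ fails to cover $f_*$ or $\operatorname{vol}E_n<\zeta n$.*

*Proof.* (i) Let $r<\theta<s$. The difference $f$ of two elements of $\mathcal C_n$ has $\|f\|_2\le2\sqrt\rho$ and $\sum_kf^2(x_k)\le4n\sigma_n^2/\alpha$. For $|x|_\circ\le rd$, (1) and Lemma 3 give
$$|f(x)|\le Ce^{-\theta\Lambda(r/\theta)d}+C^dd^{\theta d}\sigma_n\sqrt n.$$
By A2, the second term decays faster than any exponential in $d$. By A4, $b(x)\ge e^{-o(d)}$ uniformly for these $x$. Let $\theta\to s$.

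(ii) Put $s'\doteq1$ if $s=1$, and $s'\doteq s+\zeta/2$ otherwise. Choose $\delta>0$ so small that
$$(1-\delta)\sqrt{1-\delta^2}\,(s+\zeta)\ge s',\qquad(1-\delta)^3>1-\zeta. \tag{8}$$
For the rest of the proof, $\mu$, $\|\cdot\|$, $k_0$, $V_n$ and $A_t$ refer to the body $\Omega'\doteq(1-\delta)\Omega$. The sets $\mathcal F$ and $T_n$ keep their meaning.

Let $S\doteq\delta\Omega'$. Let $G$ be a centered stationary Gaussian field, independent of the inputs and the noise, with spectral measure $(\delta^{-m}1_S+\delta)\mu$. Write $\|\cdot\|_G$ for the $\mathcal L^2$ norm of this measure. Generate the outputs from $F\doteq\psi G$, with $\psi$ from Lemma 5, and condition on a regular input sequence.

*Step 1: the low frequencies are unseen on $T_n$.* If $s=1$, let $W_n\doteq V_n$. Otherwise, let
$$W_n\doteq\Pi_{s'd}+\operatorname{span}\{e_{x_k}:k\le n,\ |x_k|>\ln n\}.$$
In both cases Lemma 4 applies with $D=s'd$. By (6) for $\Omega'$ and by (8), we have $S\cap A_t=\emptyset$ whenever $Dt\in T_n$. So $\int_{T_n}\|P_{W_n}(1_Se_x)\|^2\mathrm dx=o(n)$.

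For arbitrary points $z_1,\dots,z_j$, put $W^j\doteq W_n+\operatorname{span}\{e_{z_1},\dots,e_{z_j}\}$. Applying (2) to $W^j\ominus W_n$ gives
$$\int_{T_n}\|P_{W^j}(1_Se_x)\|^2\,\mathrm dx\le o(n)+j/k_0, \tag{9}$$
where the term $o(n)$ does not depend on the added points.

*Step 2: conditional variances.* We claim that there is $\beta>0$, depending only on $\delta$ and $m$, such that for large $n$ and all fixed $x,z_1,\dots,z_j$,
$$\|P_{W^j}(1_Se_x)\|\le\beta\quad\Longrightarrow\quad\operatorname{Var}\big(G(x)\mid y_1,\dots,y_n,G(z_1),\dots,G(z_j)\big)\ge(1-\delta)^2. \tag{10}$$
Under the condition on the left, every $v\in W^j$ satisfies
$$\|e_x-v\|_G^2\ge\max\big\{1-2\delta^{-m}\beta\|v\|,\ \delta(\|v\|-1)^2\big\}.$$
Use the second bound when $\|v\|\ge1+\delta^{-1/2}$, and the first otherwise. For small $\beta$ this gives $\|e_x-v\|_G\ge1-\delta/2$ for all $v\in W^j$.

By joint Gaussianity, the variance in (10) equals
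$$\min_{c,c'}\ \Big\|e_x-\sum_kc_k\psi(x_k)e_{x_k}-\sum_ic_i'e_{z_i}\Big\|_G^2+\sigma_n^2|c|^2.$$
If $s=1$, the subtracted function lies in $W^j$, and (10) follows.

If $s<1$, a minimizer has $\sigma_n^2|c|^2\le1+\delta$. Replace each $e_{x_k}$ with $|x_k|\le\ln n$ by its Taylor polynomial in $\Pi_{s'd}$. This moves the subtracted function into $W^j$, and changes it by at most
$$C\sqrt n\,\sigma_n^{-1}\Big(\frac{C\ln n}{d}\Big)^{s'd}=d^{(s-s'+o(1))d}\to0.$$
So (10) holds in this case too.

*Step 3: many chances to miss.* Condition also on outputs for which $\operatorname{vol}E_n\ge\zeta n$. Let $K\doteq\lfloor\zeta k_0\beta^2n/2\rfloor$. Using independent auxiliary randomness, draw $z_1,\dots,z_K$ in turn, with $z_{j+1}$ uniform on
$$\{x\in E_n:\|P_{W^j}(1_Se_x)\|\le\beta\}.$$
By (9), this set has volume at least $(\zeta/2-o(1))n>0$.

Given the sample, these points are independent of $G$, and each has a density. Thus, up to a null event, if $I_n$ covers $F$ then $F(z_j)\in I_n(z_j)$ for all $j$. Since $m\ln|x|\sim\ln n$ uniformly on $T_n$, this confines $G(z_j)$ to an interval, determined by the sample and $z_j$, of half-length at most
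$$\frac{(1-\zeta)\,b(z_j)}{\psi(z_j)}\le(1-\delta)^2\sqrt{2\ln n}$$
for large $n$, by (8).

Condition on all the points, and reveal the values $G(z_j)$ one at a time. By (10), each is conditionally Gaussian with standard deviation at least $1-\delta$. With $Z$ standard normal, it therefore misses its interval with conditional probability at least
$$\mathbb P\big(|Z|>(1-\delta)\sqrt{2\ln n}\big)\ge n^{\delta-1}.$$
Consequently, for large $n$,
$$\mathbb P\big(I_n\text{ covers }F\text{ and }\operatorname{vol}E_n\ge\zeta n\ \big|\ x_1,x_2,\dots\big)\le(1-n^{\delta-1})^K.$$

These bounds are summable, so almost surely only finitely many of the events occur. By Fubini's theorem, this remains true for almost every fixed realization of $F$. By Lemma 5, one such realization belongs to $\mathcal F$. □

Define the *minimax uniform width* $\omega_n$ as the infimum of all $w$ for which some band satisfies
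$$\inf_{f_*\in\mathcal F}\ \mathbb P\big(I_n\text{ covers }f_*\text{ and }\sup_x|I_n(x)|\le w\big)\ge1-\alpha.$$

**Corollary 1.** *Assume A1–A3 with $s>0$, and let the noise be Gaussian or absent. Let $h_*$ be positive and continuous, with $h_*(x)\sim c_*|x|^{-\tau}$ as $|x|\to\infty$, where $c_*>0$ and $\tau>m$. Put $R_\Omega\doteq\max_{\xi\in\Omega}|\xi|$. Then, for every $\alpha\in(0,1)$,*
$$\omega_n\sim2\sqrt{\rho c_*}\,\bigg(\frac{R_\Omega}{s\,(m!\,n)^{1/m}}\bigg)^{\tau/2}.$$

*Proof.* Such densities satisfy A4. Put $b_n(r)\doteq\sqrt{\rho c_*}\,(R_\Omega/(rd))^{\tau/2}$. We have $|x|_\circ\le R_\Omega|x|$, with equality in some direction. Hence $\sup_{|x|_\circ\ge rd}b(x)\sim b_n(r)$.

Let $0<r<s$, and use $I_n^*$ with $\alpha/2$ in place of $\alpha$. By Theorem 2(i) and the clipping, its uniform width is at most $(2+o(1))b_n(r)$ for almost every input sequence, whatever the outputs are. Letting $r\to s$ gives the upper bound.

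For the lower bound, let $r>s$. For all small $\zeta$, the set
$$\{x:|x|_\circ>(s+\zeta)d,\ |x|<rd/R_\Omega\}$$
lies in $T_n$ and has volume at least $\zeta n$. On it, $b\ge(1-o(1))b_n(r)$. Suppose that $\omega_n<2(1-2\zeta)b_n(r)$ along a subsequence. Then, along it, some bands cover $f_*$ and have $\operatorname{vol}E_n\ge\zeta n$ with probability at least $1-\alpha$, for every $f_*\in\mathcal F$. This contradicts Theorem 2(ii). Let $\zeta\to0$ and then $r\to s$. □

## 4 Examples

Consider first the cube $\Omega=[-\eta,\eta]^m$ of [1]. Then
$$B_\xi=\Big\{t:\sum_j|t_j|\sqrt{\eta^2-\xi_j^2}\le1\Big\}.$$
Indeed, the vertices of $\Omega^\circ$ produce the vertices of this set. Conversely, for $v\in\Omega^\circ$, the triangle inequality in the plane gives
$$(v\cdot\xi)^2+\Big(\sum_j|v_j|\sqrt{\eta^2-\xi_j^2}\Big)^2\le\Big(\eta\sum_j|v_j|\Big)^2\le1.$$
Integrating $\operatorname{vol}B_\xi=(2^m/m!)\prod_j(\eta^2-\xi_j^2)^{-1/2}$ proves (7) directly.

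The noise-free horizon thus bounds the cross-polytope $\sum_j|x_j|\le(m!\,n)^{1/m}/\eta$. With independent $U_j$ uniform on $[0,1]$, the limit shape is
$$\Phi(t)=\mathbb P\Big(\eta\sum_j|t_j|\sqrt{1-U_j^2}\ge1\Big).$$
For $m=1$, the relative width $w_n(nt)$ tends in measure to $(1-(\eta t)^{-2})_+^{1/4}$.

For general $\Omega$, the volume of $d_n\Omega^\circ$, divided by the volume $n/k_0$ that $n$ points fill at the Nyquist density, equals
$$\frac{m!\,\operatorname{vol}\Omega\cdot\operatorname{vol}\Omega^\circ}{(2\pi)^m}.$$
The efficiency of a random sample is therefore proportional to the Mahler volume of the spectrum. It is $(2/\pi)^m$ for the cube and $1/2$ for a disc. By the Blaschke-Santaló inequality, it is largest for ellipsoids.

Next, take $m=1$, standard Cauchy inputs and no noise. Corollary 1 gives $\omega_n\sim2\eta\sqrt{\rho/\pi}/n$. In comparison, already for $f_*=0$, the band (3) has uniform width of order $n^{-1/4}$ with the norm bound of [1], and of order $n^{-1/2}$ with the empirical Bernstein bound of [3]. By Theorem 1(ii), clipping either band to $[-b,b]$ makes it asymptotically minimax, including the constant.

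Finally, the full horizon requires very precise outputs: $s=1$ means at least about $d_n\log_2d_n$ correct bits per output. At a fixed Gaussian noise level, Theorem 2 shows that the horizon is $o(n^{1/m})$, but it does not identify its order.
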